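\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\skal}[1]{\langle #1\rangle}
\newcommand{\eloc}{e_{\mathrm{loc}}}
\newcommand{\eglob}{e_{\mathrm{glob}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\leak}{leak}

\title{Constraint Violation in Relaxations of\\ Non-Separable Cardinality/Rank Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-separable penalty can forbid every solution whose cardinality or rank exceeds a cap $K$. Its relaxation by the quadratic envelope is finite everywhere. The relaxation is known to respect the cap when the measurement operator is a contraction, but strongly compressive operators with small RIP constants are not contractions. In this paper we determine by how much the cap can be exceeded for $m$ Gaussian measurements with the usual normalization. For $n\times n$ matrices the worst-case excess rank is of order $\min\{m/(nK^2),n^{1/3}\}$. For vectors in $\R^n$ the excess cardinality is $(4+o(1))\log n/\log\log n$ when the cap is small, and it falls in unit steps at thresholds that we locate with sharp constants. The upper bounds hold for all data and all local minimizers. The lower bounds are attained by global minimizers.
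\end{abstract}

\section{Introduction}

Many inverse problems in imaging and computer vision come with a bound on the complexity of the solution, such as the number of active atoms in a dictionary or the number of deformation modes of an object. Olsson, Gerosa and Carlsson \cite{OGC} model such priors with the objective
\begin{equation}\label{eq:orig}
G(|x|_0)+\|Ax-b\|^2,\qquad G(k)=\sum_{i=1}^k g_i,\qquad 0\le g_1\le g_2\le\dots\le\infty .
\end{equation}
Here $|x|_0$ is the cardinality of a vector $x\in\R^n$ or the rank of a matrix $x\in\R^{n\times n}$, and $A$ is a linear map into $\R^m$. We say that $g$ has \emph{cap} $K$ if $g_K<\infty=g_{K+1}$, where $1\le K<n$. If also $g_K=0$ we have the \emph{fixed cardinality/rank} penalty. For optimization the penalty is replaced by its quadratic envelope \cite{LO,Car}, which is continuous and has no shrinking bias. After this replacement no point is forbidden, and it is natural to ask how far above the cap a minimizer can be.

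If $\|A\|<1$, no local minimizer exceeds the cap \cite{Car}. This is how dense and high rank local minimizers are excluded in \cite{OGC,CGO2}. Those results also use the RIP constant $\delta_r$, the smallest number such that
\begin{equation}\label{eq:rip}
\big|\,\|Ax\|^2-\|x\|^2\big|\le\delta_r\|x\|^2\quad\text{whenever } |x|_0\le r .
\end{equation}
The two assumptions leave little room for compression. Taking the trace of $A^*A$ shows that $\|A\|<1$ and $\delta_1<1/2$ force $m$ to exceed half the number of unknowns. The random experiments in \cite{OGC} use Gaussian matrices with unit columns, for which $\|A\|>1$.

For the separable cardinality penalty, unit columns are enough to preserve the optimal value \cite{SBA}. For the fixed cardinality penalty, Bechensteen, Blanc-F\'eraud and Aubert \cite{BBA} allow for minimizers that are not $K$-sparse and add a safeguard to their algorithm. On the other hand, Corollary 2.3 in a preprint version of \cite{CGO1} asserts that generic unit columns give $K$-sparse local minimizers once $n\ge m+K+2$. The example in Section~\ref{sec:mot} shows that this needs further assumptions. For convex relaxations with $m$ linear constraints, dimension counts on faces in the style of Pataki \cite{Pat} give solutions of cardinality at most $K+m$ or rank $K+O(\sqrt m)$, see Li and Xie \cite{LX}. In factorized formulations, for which sharp RIP guarantees are now available \cite{MZ}, the rank bound holds by construction and the question does not arise.

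In this work we determine the size of the violation under Gaussian measurements. It is far smaller than the dimension counts suggest, it decreases as the cap grows, and it follows different laws for vectors and matrices. We are not aware of earlier results that give its order in either case.

\subsection{Relaxations}

Let $f(x)=G(|x|_0)+\|x\|^2$, with the Euclidean or Frobenius norm, and let $f^{**}$ be its convex envelope. The relaxation of \eqref{eq:orig} is
\begin{equation}\label{eq:relax}
J(x)=\reg_g(x)+\|Ax-b\|^2,\qquad \reg_g(x)=f^{**}(x)-\|x\|^2 .
\end{equation}
For given $A$ and $g$ we measure the violation in two ways.
\begin{itemize}
\item The \emph{local excess} $\eloc$ is the largest $d$ such that, for some $b$, some local minimizer of $J$ has $|x|_0\ge K+d$.
\item The \emph{global excess} $\eglob$ is the largest $d$ such that, for every $b$ in some non-empty open set, $J$ has global minimizers and all of them have $|x|_0\ge K+d$.
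\end{itemize}
An excess is $0$ if no positive $d$ qualifies. Clearly $\eglob\le\eloc$. We will bound $\eloc$ from above and $\eglob$ from below.

Throughout the paper we write
\[
E=A^*A-I,\qquad Q(h)=\skal{h,Eh}=\|Ah\|^2-\|h\|^2,\qquad t=d+1 .
\]
The largest magnitude (vector case) or singular value (matrix case) of $x$ is $\|x\|_\infty$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Motivation}\label{sec:mot}

Consider the fixed cardinality penalty with $K=1$, for which $\reg_g(x)=\|x\|_1^2-\|x\|^2$. Let $b=(2,0)$ and let the first two columns of $A$ be $(1/2,\pm\sqrt3/2)$. Add any number of unit columns whose first coordinate is smaller than $1/2$ in magnitude. Every $1$-sparse point has $J\ge3$, whereas $J(2/3,2/3,0,\dots,0)=8/3$. Hence no global minimizer respects the cap. The reason is that $f^{**}$ is affine along directions that move mass between the two active elements, and $A$ expands these directions.

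A large random operator expands many directions of this kind, so one might expect a large excess for every cap. There is however a competing effect. When mass is moved among the small elements of $x$, the roughly $K$ large elements can be refitted without changing the penalty. The refit absorbs part of the expansion, and it absorbs more when $K$ is larger. Our results come from computing both effects.

For matrices this gives the cap an advantage over the separable penalty $g_i\equiv\mu$. A Gaussian operator has, with high probability, a rank one matrix $h$ with $\|h\|=1$ and $\|Ah\|^2=\beta>1$. For $b=\sqrt{\mu/\beta}\,Ah$ the separable problem \eqref{eq:orig} has optimal value $\mu$, while convexity of $f^{**}$ gives
\[
J\big(\tfrac12\sqrt{\mu/\beta}\,h\big)\le\tfrac34\mu+\tfrac1{4\beta}\mu<\mu .
\]
The separable rank relaxation is therefore not exact. We will see that the fixed rank relaxation is exact for every $b$ when $CnK\le m\le cnK^2$.

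\section{Theoretical Results}

We begin with two deterministic results, which cover vectors and matrices simultaneously. We then apply them to the two random models.

\subsection{When can the cap be exceeded?}

An \emph{exchange space of order $d\ge1$} is a subspace of the form
\[
\HH=\Big\{\sum_{i\in T}c_is_ie_i;\ \sum_{i\in T}c_i=0\Big\}
\qquad\text{or}\qquad
\HH=\{UHV^T;\ H=H^T,\ \tr H=0\}.
\]
In the vector case $|T|=t$ and the $s_i$ are fixed signs. In the matrix case $U,V\in\R^{n\times t}$ are fixed and have orthonormal columns. The dimension $D$ is $d$ and $d(d+3)/2$, respectively. An exchange space contains exchange spaces of all lower orders. We let $\omega$ be the largest order of an exchange space on which $Q\ge0$, with $\omega=0$ if there is none.

By a \emph{projection} we mean a coordinate projection in the vector case, and an orthogonal projection of $\R^n$ acting from the left in the matrix case. For an orthonormal basis $h_1,\dots,h_D$ of $\HH$ we set
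\[
\gain(\HH)=\frac1D\sum_aQ(h_a),\qquad
\leak_k(\HH)=\min_{P}\frac1D\sum_a\|PEh_a\|^2,
\]
where $P$ runs over the projections of rank $k$. Neither quantity depends on the basis. The gain is the average expansion on $\HH$. The leak measures how much of it any $k$ freely adjustable components can absorb.

\begin{theorem}\label{thm:nec}
Suppose that $g$ has cap $K$ and $\eloc\ge d\ge1$. Then $d\le\omega$, and there is an exchange space $\HH$ of order $d$ such that
\begin{equation}\label{eq:gainleak}
\leak_k(\HH)\le(1+\delta_{2k})\gain(\HH)
\end{equation}
for all $1\le k\le K-\omega$. For the fixed cardinality/rank penalty, \eqref{eq:gainleak} holds for all $1\le k\le K$.
\end{theorem}

The proof is in Appendix~\ref{app:nec}. The bound $d\le\omega$ uses the directions along which $f^{**}$ is affine, as in \cite{Car}. The dependence on the cap comes from \eqref{eq:gainleak}.

For the converse, partition $\{1,\dots,n\}$ into sets $T$, $S$ and $R$ with $|T|=t$ and $|S|=K-1$. We write $\one_T$ and $\one_S$ for the indicator vectors or the corresponding diagonal matrices. Let $\HH_T$ consist of the zero-sum vectors supported on $T$, or of the symmetric trace-free matrices supported on $T\times T$. With maxima over unit elements $h\in\HH_T$, put
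\[
\rho=\begin{cases}
\max\|(Eh)_S\|+\sqrt{10}\,\max\|Eh\|_\infty&\text{for vectors,}\\
\sqrt{10K}\,\max\|Eh\|_\infty&\text{for matrices.}
\end{cases}
\]

\begin{theorem}\label{thm:suf}
Suppose that
\begin{enumerate}
\item[(a)] $Q(h)\ge\lambda\|h\|^2$ on $\HH_T$, where $\lambda>0$ and $\rho^2<(1-5\delta_{4K})\lambda$;
\item[(b)] the range of $A^*$ contains an element $(1-1/t)\one_T+w$, where $w$ is supported on $R$ (on $R\times R$ for matrices) and $\|w\|_\infty\le1/2$.
\end{enumerate}
Then $\eglob\ge d$ for every $g$ with cap $K$.
\end{theorem}

The proof, given in Appendix~\ref{app:suf}, constructs the data $b$ explicitly. Condition (b) makes a prescribed point with $|x|_0=K+d$ stationary. Condition (a), a uniform version of \eqref{eq:gainleak}, makes it globally optimal.

\subsection{Excess Rank}

In the matrix case we let $(Ax)_i=\skal{W_i,x}/\sqrt m$, where $W_1,\dots,W_m\in\R^{n\times n}$ have independent standard Gaussian elements.

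\begin{theorem}\label{thm:mat}
There are absolute constants $c,C>0$ with the following property. Let $CnK\le m\le n^2$ and
\[
d_*=\min\Big\{\frac{m}{nK^2},\,n^{1/3}\Big\}.
\]
With probability at least $1-Ce^{-cn^{2/3}}$, the fixed rank penalty has
\[
\lfloor c\,d_*\rfloor\le\eglob\le\eloc\le C\,d_* .
\]
If $K\ge Cn^{1/3}$, the same holds simultaneously for all $g$ with cap $K$.
\end{theorem}

The proof is in Appendix~\ref{app:mat}. The excess is an integer, so it vanishes when $m<nK^2/C$. For every $b$, each local minimizer of the fixed rank relaxation is then a local minimizer of the rank constrained problem, and the global minimizers coincide. For large $K$ this includes the usual sampling regime, where $m$ is a constant multiple of $nK$ and $\|A\|^2$ is of order $n/K$.

Note that the bounds increase with the number of measurements. The largest gain is of order $\sqrt{n/(tm)}$ and the leak is of order $nK/m$, so the leak disappears faster as $A$ approaches an isometry. The growth stops at $n^{1/3}$, which is the order of $\omega$.

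\subsection{Excess Cardinality}

In the vector case we let the columns $a_1,\dots,a_n$ of $A$ be independent Gaussian vectors normalized to unit length. For $d\ge1$ define
\begin{equation}\label{eq:Kd}
K_d=\Big(\frac{n}{\Gamma(1+d/2)}\Big)^{\frac2{d+2}}
\Big((d+2)\sqrt{\frac{m\log n}{d}}\Big)^{\frac d{d+2}} .
\end{equation}

\begin{theorem}\label{thm:vec}
Let $m\to\infty$ with $m\le n\le m^{O(1)}$ and $K=o(m/\log n)$. Fix $\varepsilon\in(0,1)$ and $d\ge1$. With probability tending to one, the following hold simultaneously for all $g$ with cap $K$.
\begin{enumerate}
\item[(i)] $\eloc\le(4+\varepsilon)\log n/\log\log n$.
\item[(ii)] If $K=o(\sqrt m/\log n)$, then $\eglob\ge(4-\varepsilon)\log n/\log\log n$.
\item[(iii)] If $K\ge(1+\varepsilon)K_d$, then $\eloc<d$.
\item[(iv)] If $K\le(1-\varepsilon)K_d$, then $\eglob\ge d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:vec}. The finite weights $g_1,\dots,g_K$ do not affect these thresholds. The last violation disappears at $K_1=(12/\pi)^{1/3}n^{2/3}(m\log n)^{1/6}$. For power laws the excess can be read off exactly.

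\begin{corollary}
Let $m\le n\asymp m^\nu$ and $K\asymp m^a$, with $\nu\ge1$ and $0\le a<1$. With probability tending to one, both $\eloc$ and $\eglob$ equal
\[
(4+o(1))\frac{\log n}{\log\log n}\quad\text{if }a<\tfrac12,
\qquad\qquad
\Big\lfloor\frac{4(\nu-a)}{2a-1}\Big\rfloor\quad\text{if }a>\tfrac12 .
\]
\end{corollary}
\begin{proof}
The first case is (i) and (ii). In the second case \eqref{eq:Kd} shows that $K/K_d\to0$ if $a\le(2\nu+d/2)/(d+2)$, and that $K/K_d\to\infty$ otherwise. This inequality is equivalent to $d\le4(\nu-a)/(2a-1)$.
\end{proof}

For example, let $n=2m$. The cap is respected for all data if $a>5/6$. It can be exceeded by one, but not by two, if $3/4<a\le5/6$, and by two, but not by three, if $7/10<a\le3/4$.

\subsection{Uniqueness without a Norm Bound}

Our upper bounds can replace the assumption $\|A\|<1$ in the uniqueness theory of \cite{OGC}. For a stationary point $x$, let $\tilde z_1\ge\tilde z_2\ge\dots$ be the magnitudes or singular values of $z=x-A^*(Ax-b)$. Suppose that $|x|_0=k\ge1$, that $f^{**}(x)=f(x)$, and that $\delta_r<1/2$ and
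\begin{equation}\label{eq:sep}
\tilde z_{k+1}<(1-\delta_r)\sqrt{g_k},\qquad
\sqrt{g_k}<(1-\delta_r)\tilde z_k,\qquad
\tilde z_{k+1}<(1-2\delta_r)\tilde z_k .
\end{equation}
By \cite[Theorem 3.2]{OGC}, every other stationary point $x'$ then has $|x'|_0>r-k$.

\begin{corollary}
If $g$ has cap $K$ and these assumptions hold for some $r\ge k+K+\eloc$, then $x$ is the only local minimizer of \eqref{eq:relax} and a global minimizer of \eqref{eq:orig}.
\end{corollary}
\begin{proof}
Other stationary points have $|x'|_0>K+\eloc$ and are therefore not local minimizers. Since $\delta_K<1$, the minimum of $J$ is attained (Appendix~\ref{app:pre}), and it must be attained at $x$. Finally, $J$ is a lower bound for \eqref{eq:orig} with equality at $x$.
\end{proof}

In the two Gaussian models, dropping the norm bound thus raises the required RIP order by only $O(\log n/\log\log n)$ and $O(d_*)$, respectively.

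\section{Conclusions}

We have determined how far the minimizers of a relaxed non-separable penalty can exceed its cap under Gaussian measurements. In both settings the answer comes from a balance between expansion on exchange spaces and refitting of the large components. The results concern the worst data $b$ and large dimensions, so they do not predict how often a violation occurs in a small experiment. The constants in the matrix case remain open, as does the precise vector excess for $K=m^{1/2+o(1)}$.

\appendix

\section{Preliminaries on Convex Envelopes and Gaussian Matrices}\label{app:pre}

\subsection{Envelopes and stationary points}

Here and in Appendices~\ref{app:nec} and~\ref{app:suf}, $\Ex$ denotes a finite convex combination. Since $f$ is lower semicontinuous and superlinear, every $x$ has a representation
\begin{equation}\label{eq:decomp}
x=\Ex y,\qquad f^{**}(x)=\Ex f(y),\qquad |y|_0\le K,
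\end{equation}
see \cite[Section X.1.5]{HL}. Let $\reg_K$ be the envelope of the fixed cardinality/rank penalty. It is continuous and homogeneous of degree two, and
\begin{equation}\label{eq:sandwich}
\reg_K\le\reg_g\le\reg_K+G(K).
\end{equation}
By \eqref{eq:decomp} we have $\reg_K(x)=\Ex\|y-x\|^2$, which is positive if $|x|_0>K$. Hence $J\ge\reg_K+\frac12\|A\cdot\|^2-\|b\|^2$ is coercive when $\delta_K<1$. We also recall that polarization of \eqref{eq:rip} gives $|\skal{u,Ev}|\le\delta_r\|u\|\|v\|$ when $|u|_0+|v|_0\le r$.

We use relaxed projections, as in perspective formulations \cite{BCP}. Extend $G$ to a convex function on $[0,K]$ by linear interpolation. Let $\mathcal P$ be the set of symmetric matrices $0\preceq\Theta\preceq I$ with $\tr\Theta\le K$, diagonal in the vector case. Diagonalization shows that each $\Theta\in\mathcal P$ is a convex combination of projections of rank $\lfloor\tr\Theta\rfloor$ or $\lceil\tr\Theta\rceil$. Therefore
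\begin{equation}\label{eq:persp}
f^{**}(\Theta y)\le G(\tr\Theta)+\skal{y,\Theta y}.
\end{equation}
If $P$ projects onto the support or column space of $y$, then
\[
2\skal{z,y}-f(y)=\skal{z,Pz}-G(\tr P)-\|y-Pz\|^2 .
\]
Maximizing over $y$ and using the same decomposition of $\Theta$ gives
\begin{equation}\label{eq:conj}
f^*(2z)=\max_{\Theta\in\mathcal P}\ \skal{z,\Theta z}-G(\tr\Theta).
\end{equation}

Put $B_z(x)=f^{**}(x)-2\skal{z,x}+f^*(2z)\ge0$. A point $x$ is stationary for $J$ exactly when $B_z(x)=0$ for $z=x-A^*(Ax-b)$, and local minimizers are stationary. Expanding the quadratic terms around a stationary point gives
\begin{equation}\label{eq:expand}
J(x')-J(x)=B_z(x')+Q(x'-x).
\end{equation}
Moreover, if $B_z(x)=0$ then each $y$ in \eqref{eq:decomp} maximizes $2\skal{z,y}-f(y)$. It thus equals $Pz$ for a projection that is optimal in \eqref{eq:conj}. The objective in \eqref{eq:conj} is concave, so $x=\Theta z$ for the optimal matrix $\Theta=\Ex P$.

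\subsection{Gaussian matrices}

Let $Z$ be a standard Gaussian $M\times N$ matrix, $M\ge N$, and let $\phi_j(Z)$ be the Euclidean norm of its $j$ smallest singular values. We use three known facts.
\begin{enumerate}
\item[(G1)] With probability at least $1-2e^{-u^2/2}$, all singular values are within $\sqrt N+u$ of $\sqrt M$. The smallest has mean at least $\sqrt M-\sqrt N$ \cite{Ver}.
\item[(G2)] A $1$-Lipschitz function of $Z$ deviates from its mean, or its median, by more than $u$ in a given direction with probability at most $e^{-u^2/2}$ \cite{Led}. This applies to $\phi_j$ and to each singular value.
\item[(G3)] If $N$ and $M/N$ exceed an absolute constant, then with probability at least $3/4$, at least $N/4$ singular values are above $\sqrt M+\sqrt N/3$ and at least $N/4$ are below $\sqrt M-\sqrt N/3$.
\end{enumerate}
Fact (G3) follows from \cite{BY}. The spectral distribution of $(Z^TZ-MI)/(2\sqrt{MN})$ tends to the semicircle law on $[-1,1]$ whenever $N$ and $M/N$ tend to infinity, and this law gives $(1/3,1]$ mass greater than $0.29$.

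The next lemma is a standard net argument for the operator of Theorem~\ref{thm:mat}.

\begin{lemma}\label{lem:net}
Let $\Lambda$ be a linear map on $\R^{n\times n}$ that depends multilinearly on at most five arguments, taken from normed spaces of total dimension $u\le5Dm$. Suppose that $\Lambda$ has rank at most $D$ and operator norm at most $1$ for arguments in the unit balls. With probability at least $1-2e^{-u}$ we have $|\tr(E\Lambda)|\le C\sqrt{Du/m}$ for all such arguments.
\end{lemma}
\begin{proof}
We have $\tr(E\Lambda)=\frac1m\sum_i(\skal{W_i,\Lambda W_i}-\tr\Lambda)$. For fixed arguments, the Hanson--Wright inequality \cite[Theorem 6.2.1]{HDP} bounds its magnitude by $C(\sqrt{Du/m}+u/m)$ outside probability $2e^{-5u}$. A product of $1/10$-nets of the unit balls has at most $21^u\le e^{4u}$ points. By multilinearity, the supremum is at most the maximum over this product plus half the supremum.
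\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

\begin{proof}
Let $x=\Theta z$ be a local minimizer with $|x|_0\ge K+d$, where $\Theta$ is optimal in \eqref{eq:conj}. Put $\kappa=\tr\Theta$. Suppose that $\Theta$ has $p$ eigenvalues equal to $1$ and $t'$ eigenvalues in $(0,1)$. Then $p+t'\ge K+d$, so $t'>0$. Consequently $p<\kappa\le K$, and $t'\ge d+1$.

Let the columns of $U$ be orthonormal eigenvectors for the $t'$ fractional eigenvalues, and let $H$ be symmetric and trace-free. In the vector case we take coordinate vectors and diagonal $H$. For small $H$ the matrices $\Theta\pm UHU^T$ belong to $\mathcal P$ and have trace $\kappa$. Optimality gives $\skal{z,UHU^Tz}=0$, so they are optimal too. It follows that there is an $s\ge0$ with $U^Tzz^TU=s^2I$ in the matrix case, and with $|z_i|=s$ at the fractional indices in the vector case. If $s=0$ we would have $|x|_0\le p$, so $s>0$. The elements
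\[
h=UHU^Tz/s
\]
therefore form an exchange space $\HH'$ of order $t'-1$. In the matrix case, $V=z^TU/s$.

For any $y$ and small $\tau$, let $\Theta_\tau=\Theta+\tau UHU^T/s$ and $x_\tau=\Theta_\tau(z+\tau y)$. By \eqref{eq:persp} and the optimality of $\Theta_\tau$,
\[
B_z(x_\tau)\le G(\kappa)-\skal{z,\Theta_\tau z}+f^*(2z)+\tau^2\skal{y,\Theta_\tau y}
=\tau^2\skal{y,\Theta_\tau y}.
\]
Since $x_\tau-x=\tau(h+\Theta y)+O(\tau^2)$, local minimality and \eqref{eq:expand} give
\begin{equation}\label{eq:second}
Q(h+\Theta y)+\skal{y,\Theta y}\ge0\qquad\text{for all }h\in\HH'\text{ and all }y .
\end{equation}
Taking $y=0$ shows that $d\le t'-1\le\omega$. Hence $\kappa\ge p\ge K+d-t'\ge K-\omega$. For the fixed cardinality/rank penalty we even have $\kappa=K$, since otherwise raising a fractional eigenvalue would improve \eqref{eq:conj}.

Now let $1\le k\le\kappa$ be an integer. Then $\Theta'=(k/\kappa)\Theta=\Ex P$ with projections $P$ of rank $k$, and
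\[
Q(\Theta'y)\le\delta_{2k}(\Ex\|Py\|)^2\le\delta_{2k}\skal{y,\Theta'y}.
\]
Replacing $y$ by $(k/\kappa)y$ in \eqref{eq:second} therefore yields
\[
0\le Q(h)+2\skal{Eh,\Theta'y}+(1+\delta_{2k})\skal{y,\Theta'y}.
\]
With $y=-Eh/(1+\delta_{2k})$ this reads $\Ex\|PEh\|^2\le(1+\delta_{2k})Q(h)$. Averaging over an orthonormal basis of an exchange space $\HH\subset\HH'$ of order $d$ proves \eqref{eq:gainleak}.
\end{proof}

\section{Proof of Theorem~\ref{thm:suf}}\label{app:suf}

We first treat the fixed cardinality/rank penalty. Choose $b_0$ with $A^*b_0=(1-1/t)\one_T+w$. For $L\ge2$ put
\[
x_0=L\one_S+\one_T/t,\qquad b=Ax_0+b_0,\qquad z=x_0+A^*b_0=L\one_S+\one_T+w .
\]
Note that $|x_0|_0=K+d$. Let $\Pi_S,\Pi_T,\Pi_R$ be the coordinate projections. For a unit vector $q$ supported on $T$, which in the vector case must be a coordinate vector, let $P_q=\Pi_S+qq^T$. These projections are optimal in \eqref{eq:conj}, and $x_0$ is an average of points $P_qz$. Hence $B_z(x_0)=0$ and $x_0$ is stationary.

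We need a growth estimate for $\Delta(y)=\|y\|^2-2\skal{z,y}+f^*(2z)$.

\begin{lemma}\label{lem:growth}
If $|y|_0\le K$, then $y=P_qz+v$ for some $q$, where $|v|_0\le2K$ and $\|v\|^2\le5\Delta(y)$. In the vector case, moreover, either $\Delta(y)\ge L^2-1$, or $\|v_S\|^2\le\Delta(y)$ and $v$ has at most two non-zero elements outside $S$.
\end{lemma}
\begin{proof}
Let $P$ be a projection of rank $K$ with $Py=y$. Set $\alpha=K-1-\tr(P\Pi_S)\ge0$ and $\beta=\tr(P\Pi_R)\ge0$. The range of $P$ contains a unit vector $q_0$ with $\Pi_Sq_0=0$, which in the vector case we take to be a coordinate vector. Choose $q$ parallel to $\Pi_Tq_0$, and arbitrarily if this vector vanishes. Then $q^TPq\ge\skal{q,q_0}^2=1-\|\Pi_Rq_0\|^2\ge1-\beta$, so
\[
\tr P(I-P_q)=1+\alpha-q^TPq\le\alpha+\beta .
\]
Let $M$ be $zz^T$, or its diagonal part in the vector case. Then $M=L^2\Pi_S+\Pi_T+M_R$ with $0\preceq M_R\preceq\Pi_R/4$. We have $\Delta(y)=\|y-Pz\|^2+\Delta_0$, where
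\[
\Delta_0=\tr(P_q-P)M=\tr(P_q-P)(M-I)\ge(L^2-1)\alpha+\tfrac34\beta\ge\tfrac34(\alpha+\beta).
\]
Since $P_q$ commutes with $M$ and $(I-P_q)M\preceq I-P_q$,
\[
\|(P-P_q)z\|^2=\Delta_0+2\tr P(I-P_q)M\le\Delta_0+2(\alpha+\beta)\le\tfrac{11}3\Delta_0 .
\]
Applying the Cauchy--Schwarz inequality to $v=(y-Pz)+(P-P_q)z$ gives $\|v\|^2\le\frac{14}3\Delta(y)$.

In the vector case $\alpha$ is an integer. If $\alpha\ge1$ then $\Delta(y)\ge L^2-1$. If $\alpha=0$, both $P$ and $P_q$ keep $S$ and one further index, and $v_S=(y-Pz)_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Given $x$, apply Lemma~\ref{lem:growth} to each $y$ in \eqref{eq:decomp}. Then
\[
B:=B_z(x)=\Ex\Delta(y),\qquad x-x_0=h+\Ex v,
\]
where $h=\Ex P_qz-x_0$ belongs to $\HH_T$ and $\|h\|\le1$. We claim that each term satisfies
\begin{equation}\label{eq:cross}
|\skal{Eh,v}|\le\rho\|h\|\sqrt{\Delta(y)}+\eta_L\Delta(y),\qquad
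\eta_L=\|E\|\sqrt{5/(L^2-1)} .
\end{equation}
For matrices, use $|\skal{Eh,v}|\le\sqrt{2K}\,\|Eh\|_\infty\|v\|$. For vectors with $\Delta(y)\ge L^2-1$, use $|\skal{Eh,v}|\le\|E\|\sqrt{5\Delta(y)}$. For the remaining vectors, use $|\skal{Eh,v}|\le\|(Eh)_S\|\|v_S\|+\sqrt2\,\|Eh\|_\infty\|v\|$.

We also have $|Q(\Ex v)|\le\delta_{4K}(\Ex\|v\|)^2\le5\delta_{4K}B$. By \eqref{eq:expand} and \eqref{eq:cross},
\[
J(x)-J(x_0)\ge\lambda\|h\|^2-2\rho\|h\|\sqrt B+(1-5\delta_{4K}-2\eta_L)B .
\]
For large $L$, condition (a) makes the right-hand side a positive definite form in $(\|h\|,\sqrt B)$. As $\|x-x_0\|\le\|h\|+\sqrt{5B}$, there is a $\gamma>0$ such that
\begin{equation}\label{eq:qg}
J(x)-J(x_0)\ge\gamma\|x-x_0\|^2\quad\text{for all }x .
\end{equation}

Now let $g$ be any penalty with cap $K$, and let $\tilde J$ be its relaxation with data $\nu(b+\zeta)$, $\nu>0$. By \eqref{eq:sandwich} and homogeneity,
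\[
0\le\nu^{-2}\tilde J(\nu x)-\big(J(x)-2\skal{\zeta,Ax-b}+\|\zeta\|^2\big)\le G(K)/\nu^2 .
\]
By \eqref{eq:qg}, $\tilde J$ is coercive and each of its global minimizers $\nu x$ satisfies
\[
\gamma\|x-x_0\|^2\le2\|A^*\zeta\|\|x-x_0\|+G(K)/\nu^2 .
\]
For one large $\nu$ and all small $\zeta$, this puts $x$ in a neighborhood of $x_0$ on which $|x|_0\ge|x_0|_0=K+d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mat}}\label{app:mat}

We assume $C_0nK\le m\le n^2$, where the constant $C_0$ is chosen last. In particular $n\ge C_0$ and $K\le n/C_0$. All orders considered below have $t=O(n^{1/3})$, so we may assume $t\le n/4$ and $D\le n$. Note also that $D\ge t^2/2\ge t$. Each of the boundedly many events that we use fails with probability at most $Ce^{-cn^{2/3}}$.

A unit matrix of rank at most $r$ can be written $UY$, where $U\in\R^{n\times r}$ has operator norm $1$ and $\|Y\|=1$. Applying Lemma~\ref{lem:net} to $\skal{UY,E(U'Y')}$ gives the familiar bound
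\begin{equation}\label{eq:matrip}
\delta_{4K}\le C\sqrt{nK/m}\le1/10 .
\end{equation}

\subsection{The upper bound}

Let $H_1,\dots,H_D$ be an orthonormal basis of the symmetric trace-free $t\times t$ matrices. For a linear map $\pi$ on this space and $n\times t$ matrices $U,V,U',V'$, define
\[
\Psi(\pi;U,V,U',V')=\sum_a\skal{U\pi(H_a)V^T,E(U'H_aV'^T)} .
\]
Lemma~\ref{lem:net} applies, with the operator norm on every argument. Using it once with $\pi=I$ and once with $\pi$ variable, we get on the unit balls
\begin{equation}\label{eq:psi}
|\Psi(I;\cdot)|\le C\sqrt{Dnt/m},\qquad |\Psi|\le C\sqrt{D(nt+D^2)/m}.
\end{equation}
The pairs $(U,V)$ with orthonormal columns have an $\eta$-net in the operator norm with at most $(3/\eta)^{2nt}$ points.

\begin{lemma}\label{lem:omega}
There is an absolute constant $C_2$ such that $\omega<C_2n^{1/3}$ with probability at least $1-Ce^{-n}$.
\end{lemma}
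\begin{proof}
Let $t=\lceil C_2n^{1/3}\rceil$ with $C_2\ge1$, and let $j=\lceil D/4\rceil$. For fixed $(U,V)$, the restriction of $\sqrt m\,A$ to $\HH$ is a standard Gaussian $m\times D$ matrix $Z$. By (G2) and (G3),
\[
\phi_j(Z)\le\sqrt j\,(\sqrt m-\sqrt D/6)
\]
outside probability $e^{-D^2/288}$. In that case some orthogonal projector $\pi$ of rank $j$ has
\[
\Psi(\pi;U,V,U,V)=\phi_j(Z)^2/m-j\le-D^{3/2}/(24\sqrt m).
\]
Since $nt\le t^4\le4D^2$, the second bound in \eqref{eq:psi} shows that moving $(U,V)$ by $\eta$ changes this value by at most $C\eta D^{3/2}/\sqrt m$. For a small absolute constant $\eta$ it stays negative. A union bound over the net fails with probability at most $\exp(Cnt-t^4/1152)\le e^{-n}$ if $C_2$ is large. Hence $Q$ takes a negative value on every exchange space of order $t-1$.
\end{proof}

\begin{lemma}\label{lem:leak}
Let $k=\lceil K/2\rceil$ and $Kt\ge C_0$. With probability at least $1-Ce^{-n}$, every exchange space of order $d=t-1$ has
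\[
\gain(\HH)\le C\sqrt{n/(tm)},\qquad \leak_k(\HH)\ge c\,nK/m .
\]
\end{lemma}
\begin{proof}
The gain equals $\Psi(I;U,V,U,V)/D$, so its bound follows from \eqref{eq:psi}. The second bound in \eqref{eq:psi} shows that the form $Q$ on any $\HH$ has nuclear norm at most $CD\sqrt{n/m}\le D/8$. At least $D'=\lceil3D/4\rceil\ge2$ of its eigenvalues are therefore at least $-1/2$.

Fix $(U,V)$ and complete $V$ to an orthogonal matrix $[V,V_\perp]$. Condition on the matrices $W_iV$, which determine $A$ on $\HH$, and assume that the eigenvalue property just stated holds for this $\HH$. There are then orthonormal $h_1,\dots,h_{D'}\in\HH$ whose images $Ah_a$ are orthogonal and satisfy $\|Ah_a\|^2\ge1/2$. Since $h_aV_\perp=0$,
\[
(Eh_a)V_\perp=\frac1{\sqrt m}\sum_i(Ah_a)_iW_iV_\perp=\frac{\|Ah_a\|}{\sqrt m}Z_a,
\]
where the $Z_a$ are independent standard Gaussian $n\times(n-t)$ matrices. With $Z=[Z_1,\dots,Z_{D'}]^T$ we obtain $\leak_k(\HH)\ge\phi_k(Z)^2/(2mD)$. By (G1), the mean of $\phi_k(Z)$ is at least
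\[
\sqrt k\,\big(\sqrt{3D'n/4}-\sqrt n\big)\ge0.15\sqrt{kD'n}.
\]
By (G2), $\leak_k(\HH)\ge nk/(300m)$ outside conditional probability $e^{-kD'n/800}$.

Moving $(U,V)$ by $\eta$ changes each $UH_aV^T$ by at most $2\eta\sqrt t$ in the nuclear norm. It therefore changes $\sqrt{\leak_k}$ by at most $2\eta\sqrt t\,\delta_{k+1}$. By \eqref{eq:matrip}, a net with $\eta=c/\sqrt t$ extends the lower bound to all $(U,V)$, with a smaller constant. The union bound fails with probability at most $\exp(Cnt\log(2t)-cKt^2n)$. This is below $e^{-n}$ because $Kt\ge\max\{t,C_0\}$.
\end{proof}

By Theorem~\ref{thm:nec} and Lemma~\ref{lem:omega} we have $\eloc<C_2n^{1/3}$. Now put $d=\lceil C_1m/(nK^2)\rceil$, with $C_1\ge1$. It remains to show that $\eloc<d$, and we may assume $d<C_2n^{1/3}$. Lemma~\ref{lem:leak} applies since $Kt\ge m/(nK)\ge C_0$. The value $k=\lceil K/2\rceil$ is allowed in Theorem~\ref{thm:nec} for the fixed rank penalty, and for every $g$ if $K\ge2C_2n^{1/3}+1$. Thus $\eloc\ge d$ would imply
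\[
c\,nK/m\le C\sqrt{n/(tm)},\qquad\text{and hence}\qquad t\le Cm/(nK^2).
\]
The constants here do not depend on $C_1$, so this is false for large $C_1$. \qed

\subsection{The lower bound}

Let $d=\lfloor c_1d_*\rfloor$ for a small constant $c_1$. We may assume $d\ge1$, so that $t\le2c_1d_*$ and in particular $t^3\le n/1600$. Put $a=\sqrt{n/(mt)}$. Let $T=\{1,\dots,t\}$ and let $S$ consist of the next $K-1$ indices. We will rotate the problem so that $A$ expands the $T\times T$ block, and compare the rotated operator with a Gaussian one.

Let the rows of $Z\in\R^{mt\times n}$ be the first $t$ columns of all the $W_i$. Write its SVD as $Z=O\Sigma U^T$, with decreasing singular values and with $(\Sigma,U)$ chosen as a function of $Z^TZ$. By rotation invariance, $O$ is uniformly distributed among the $mt\times n$ matrices with orthonormal columns. We replace each $W_i$ by $U^TW_i$, which does not affect the excess or the RIP constants. Now $Z=O\Sigma$, while the last $n-t$ columns of the $W_i$ are still standard Gaussian and independent of $Z$.

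Let $M$ be an independent copy of the upper triangular QR factor of a standard Gaussian $mt\times n$ matrix. Then $Z'=OM$ is standard Gaussian. Together with the last $n-t$ columns it defines a Gaussian operator $A'$, and
\[
A=A'\Phi,\qquad \Phi[x_1,x_2]=[M^{-1}\Sigma x_1,\,x_2],
\]
where $x_1$ denotes the first $t$ columns. By (G1), the singular values of $M$ and $\Sigma$ lie within $\sqrt{mt}(1\pm2a)$, so $\|\Phi^*\Phi-I\|\le Ca$. Since $M^{-1}\Sigma$ is upper triangular, $\Phi$ maps the $T\times T$ block to itself. It acts there as left multiplication by $M_t^{-1}\Sigma_t$, where the subscript denotes the leading $t\times t$ block.

We first verify (a). By (G2) and (G3), the diagonal elements of $\Sigma_t$ are at least $\sqrt{mt}(1+a/4)$. The operator norm of $M_t$ is that of the first $t$ columns of $Z'$, which is at most $\sqrt{mt}(1+a/20)$ by (G1). On the $T\times T$ block, $\sqrt m\,A'$ is a standard Gaussian $m\times t^2$ matrix. By (G1) with $u=\sqrt{n/t}/40\ge t$, the smallest singular value of $A'$ on this block is at least $1-a/20$. For $h\in\HH_T$ we obtain
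\[
\|Ah\|\ge\frac{(1-a/20)(1+a/4)}{1+a/20}\|h\|\ge(1+a/8)\|h\|,
\]
so we can take $\lambda=a/4$.

To estimate $\rho$, let $E'=A'^*A'-I$. Apply Lemma~\ref{lem:net} to $\skal{E'h,uv^T}$, with $h$ in the $T\times T$ block and $u,v\in\R^n$. The total dimension is $t^2+2n\le3n$, so $\|E'h\|_\infty\le C\sqrt{n/m}\,\|h\|$ on this block. Furthermore $E=\Phi^*E'\Phi+(\Phi^*\Phi-I)$, and $\Phi$ maps rank one matrices to matrices of rank at most two. Hence $\|Eh\|_\infty\le C\sqrt{n/m}\,\|h\|$ on $\HH_T$, and $\rho^2\le CnK/m$. In view of \eqref{eq:matrip}, condition (a) holds if $CnK/m<a/8$. This is true for small $c_1$, since $t\le2c_1m/(nK^2)$.

For (b), let $\Omega$ be the space of matrices that vanish on $R\times R$. It is invariant under $\Phi$ and has dimension at most $2n(K+t)\le m/100$. Applying (G1) to $A'$ gives $\|Av\|\ge\|v\|/2$ on $\Omega$. Let $b_0$ be the vector of least norm for which the component of $A^*b_0$ in $\Omega$ is $(1-1/t)\one_T$. Then $\|b_0\|\le2\sqrt t$, and $b_0$ is independent of the $R\times R$ blocks of the $W_i$. Given $b_0$, the remaining block $w$ of $A^*b_0$ has independent centered Gaussian elements of variance $\|b_0\|^2/m$. By (G1), $\|w\|_\infty\le6\sqrt{nt/m}\le1/2$ for small $c_1$. Theorem~\ref{thm:suf} now gives $\eglob\ge d$. \qed

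\section{Proof of Theorem~\ref{thm:vec}}\label{app:vec}

All events below hold with probability tending to one. We use the standard bound $\delta_r=O(\sqrt{r\log n/m})$ for $r=o(m/\log n)$ \cite[Theorem 5.65]{Ver}.

For a signed index set $T$ of size $t\le\log n$, let $\xi$ be the vector of the $q=\binom t2$ numbers $\xi_{ij}=\sqrt m\,s_is_j\skal{a_i,a_j}$. Let $\Xi$ be the symmetric matrix with these elements and zero diagonal. Then $Q(\sum c_is_ie_i)=c^T\Xi c/\sqrt m$. Since $\Pr(|\xi_{ij}|>u)\le2e^{-u^2/2}$, we may assume that $|\xi_{ij}|\le3\sqrt{\log n}$ for all pairs of columns.

The off-diagonal elements of the Gram matrix $I+\Xi/\sqrt m$ have the density
\[
\prod_{j=1}^{t-1}\frac{\Gamma(m/2)}{\pi^{j/2}\Gamma((m-j)/2)}\ \det(I+\Xi/\sqrt m)^{(m-t-1)/2},
\]
see \cite[Section 5.1]{Mui}. The constant is $(1+o(1))(m/2\pi)^{q/2}$, because $t^3=o(m)$. On the cube $|\xi_{ij}|\le3\sqrt{\log n}$, the logarithm of the determinant is $-\|\xi\|^2/m+O(\|\xi\|^3m^{-3/2})$, and $\|\xi\|$ is bounded by a power of $\log m$. Consequently,
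\begin{equation}\label{eq:dens}
\text{the density of $\xi$ is }(1+o(1))(2\pi)^{-q/2}e^{-\|\xi\|^2/2}
\end{equation}
uniformly on this cube and uniformly in $t\le\log n$.

\subsection{The upper bounds}

Taking the trace of $\Xi$ over the zero-sum vectors shows that $\sqrt m\,\gain(\HH)$ is the average of the numbers $-\xi_{ij}$. Put $\lambda_d=2\sqrt{\log n/(dm)}$ and fix $\eta>0$. By \eqref{eq:dens}, the probability that $\xi$ lies in the cube and the gain exceeds $(1+\eta)\lambda_d$ is at most
\[
2\exp\big(-qm(1+\eta)^2\lambda_d^2/2\big)=2n^{-(1+\eta)^2t}.
\]
There are at most $2n^t$ signed sets. Thus, for any given order with $t\le\log n$,
\begin{equation}\label{eq:vgain}
\gain(\HH)\le(1+\eta)\lambda_d\quad\text{for all $\HH$ of order }d .
\end{equation}

\begin{proof}[Proof of (i)]
Let $d=\lceil(4+\varepsilon)\log n/\log\log n\rceil$. By Theorem~\ref{thm:nec} it suffices to show that $\omega<d$. Suppose that $Q\ge0$ on an exchange space of order $d$. By \eqref{eq:vgain} with $\eta=1$, some $l\in T$ has $-\sum_{i\ne l}\xi_{il}\le4\sqrt{d\log n}$. In the basis $s_ie_i-s_le_l$, $i\ne l$, the form $\sqrt m\,Q$ has the $d\times d$ matrix
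\[
Y_{ii}=-2\xi_{il},\qquad Y_{ij}=\xi_{ij}-\xi_{il}-\xi_{jl}.
\]
Hence $Y\succeq0$ and $\tr Y\le\tau:=8\sqrt{d\log n}$.

The linear map $\xi\mapsto(Y_{ij})_{i\le j}$ has Jacobian $2^d$, and the density in \eqref{eq:dens} is at most $1$. For fixed $T$, signs and $l$, the probability of the event above is therefore at most the volume of $\{Y\succeq0;\ \tr Y\le\tau\}$. By homogeneity and the multivariate gamma integral \cite[Section 2.1]{Mui}, this volume is
\[
\frac{\tau^q}{q!}\int_{Y\succeq0}e^{-\tr Y}dY
=\frac{\tau^q}{q!}\,\pi^{d(d-1)/4}\prod_{j=2}^{d+1}\Gamma(j/2).
\]
Since $\log\tau=(1+o(1))\log d$, Stirling's formula gives it the logarithm
\[
\big(\tfrac12-1+\tfrac14+o(1)\big)d^2\log d=-(1+\varepsilon/4+o(1))\,d\log n .
\]
There are only $\exp((1+o(1))d\log n)$ choices of $T$, signs and $l$.
\end{proof}

For fixed $d$, define
\[
r_j^2=\frac2m\Big(\frac{\Gamma(1+d/2)\,j}{n}\Big)^{2/d},\qquad
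\ell(k)=\frac{kr_k^2}{d+2}=\lambda_d\Big(\frac k{K_d}\Big)^{1+2/d}.
\]
The last identity is \eqref{eq:Kd}. Note that $\sqrt m\le K_d=o(n)$ for large $m$. Given $\HH$ and $l\notin T$, let $y_l$ be the orthogonal projection of $a_l$ onto the $d$-dimensional space $A\HH$. Then
\begin{equation}\label{eq:yl}
(Eh)_l=\skal{y_l,Ah},\qquad h\in\HH .
\end{equation}
Conditionally on the columns in $T$, the $y_l$ are independent, with density $(1+o(1))(m/2\pi)^{d/2}(1-\|y\|^2)^{(m-d-2)/2}$. For $j\le2K_d$ we have $mr_j^2\to0$, so this density is asymptotically constant on the ball of radius $r_j$. In particular,
\begin{equation}\label{eq:ball}
\Pr(\|y_l\|\le\theta r_j)=(1+o(1))\theta^dj/n,\qquad 0<\theta\le1,\quad j\le2K_d .
\end{equation}

\begin{proof}[Proof of (iii)]
Let $k=\lceil(1+\varepsilon/2)K_d\rceil$. We have $\delta_{2k}=o(1)$, and $k\le K-\omega$ by the proof of (i). Fix a small $\eta>0$ and let $\eta k\le j\le k$. By \eqref{eq:ball}, the number of $l\notin T$ with $\|y_l\|\le(1-\eta)r_j$ is binomial with mean at most $(1-\eta/2)j$. By Chernoff's bound it is less than $j$ outside probability $e^{-c\eta^3k}$. Since $k\ge\sqrt m$, we can take a union bound over $j$ and all signed sets. For every $\HH$ and every such $j$, the $j$th smallest of the $\|y_l\|$ then exceeds $(1-\eta)r_j$.

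By \eqref{eq:yl}, an orthonormal basis of $\HH$ has $\sum_a(Eh_a)_l^2\ge(1-\delta_t)\|y_l\|^2$. A projection of rank $k$ keeps at least $k-t$ indices outside $T$. Hence
\[
\leak_k(\HH)\ge\frac{(1-\delta_t)(1-\eta)^2}{d}\sum_{\eta k\le j\le k-t}r_j^2
\ge\big((1-\eta)^3-o(1)\big)\ell(k).
\]
As $\ell(k)\ge(1+\varepsilon/2)\lambda_d$, this estimate and \eqref{eq:vgain} exclude \eqref{eq:gainleak} when $\eta$ is small.
\end{proof}

\subsection{The lower bounds}

We find $T$ by the second moment argument for cliques in random graphs \cite{BE}. All signs are now positive, and $n_0=\lfloor n/\log n\rfloor$.

\begin{lemma}\label{lem:clique}
Let $t\le\log n$, and let $\mathcal I\subset[-3\sqrt{\log n},3\sqrt{\log n}]$ be an interval of standard Gaussian measure $p$. Suppose that $p^{d/2}\ge n^{-1+\eta}$ for a fixed $\eta>0$. If $\mathcal E\subset\mathcal I^q$ has standard Gaussian measure $(1-o(1))p^q$, then with probability tending to one some $T\subset\{1,\dots,n_0\}$ has $\xi\in\mathcal E$.
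\end{lemma}
\begin{proof}
Let $N$ count such sets. By \eqref{eq:dens}, $\Ex N=(1+o(1))\binom{n_0}tp^q$. Two sets sharing $l$ indices are independent given the shared columns. By rotation invariance, the conditional law of each Gram matrix depends only on the Gram matrix of the shared columns, so its density is a ratio of two densities of the form \eqref{eq:dens}. Both sets therefore have $\xi\in\mathcal I^q$ with probability $(1+o(1))p^{2q-\binom l2}$. The proportion of pairs of sets sharing $l$ indices is at most $(t^2/n_0)^l$. Thus
\[
\frac{\Ex N^2}{(\Ex N)^2}\le(1+o(1))\sum_{l=0}^t\Big(\frac{t^2p^{-d/2}}{n_0}\Big)^l=1+o(1),
\]
and Chebyshev's inequality finishes the proof.
\end{proof}

In both remaining cases $\sqrt t\,\delta_{K+t}\to0$, and this gives condition (b) of Theorem~\ref{thm:suf} for every $S$ and $T$. Indeed, let $u$ be the vector supported on $S\cup T$ for which $A^*Au$ equals $(1-1/t)\one_T$ on $S\cup T$. Then $\|u\|\le\sqrt t/(1-\delta_{K+t})$, and the other elements of $A^*Au$ are at most $\delta_{K+t}\|u\|=o(1)$ in magnitude. We also have $\delta_{4K}\to0$ and $\|Eh\|_\infty\le\delta_{t+1}\|h\|$ on $\HH_T$. It remains to verify (a).

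\begin{proof}[Proof of (ii)]
Let $d=\lceil(4-\varepsilon)\log n/\log\log n\rceil$, $\theta=1/(\sqrt d\log d)$ and $\mathcal I=[-1-\theta,-1+\theta]$. Then $p=d^{-1/2+o(1)}$ and $p^{d/2}=n^{-1+\varepsilon/4+o(1)}$.

Under the Gaussian measure conditioned on $\mathcal I^q$, the $\xi_{ij}$ are independent with a common mean $-1+o(1)$, from which they differ by at most $2\theta$. With probability tending to one, $\Xi$ then differs from its mean by $O(\theta\sqrt t)=o(1)$ in the operator norm \cite[Section 4.4]{HDP}. On zero-sum vectors the mean acts as $(1+o(1))I$. We can therefore apply Lemma~\ref{lem:clique} to the set $\mathcal E$ on which $c^T\Xi c\ge\|c\|^2/2$ for all zero-sum $c$.

This gives a set $T$ with $\lambda=1/(2\sqrt m)$. For any $S$ we have $\rho\le\delta_{K+t}+\sqrt{10}\,\delta_{t+1}$, so $\rho^2=O((K+t)\log n/m)=o(\lambda)$.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $\eta=\varepsilon/4$, $u=(1-\eta)\sqrt m\,\lambda_d$ and $\mathcal I=[-u-1,-u+1]$. Then $p^{d/2}=n^{-(1-\eta)^2+o(1)}\ge n^{-1+\eta}$. Lemma~\ref{lem:clique} with $\mathcal E=\mathcal I^q$ gives a set $T$, determined by the first $n_0$ columns, for which we can take
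\[
\lambda=(u-d)/\sqrt m=(1-\varepsilon/4-o(1))\lambda_d .
\]
Condition on these columns. Let $k=(1-\varepsilon/2)K_d$ and $S_0=\{l>n_0;\ \|y_l\|\le r_k\}$. By \eqref{eq:ball} and Chebyshev's inequality, $|S_0|=(1+o(1))k\ge K$. The density of $y_l$ is asymptotically constant on the ball, so the $d\times d$ matrix $\sum_{l\in S_0}y_ly_l^T$ has mean $(1+o(1))\ell(k)I$. Its elements have variance $O(kr_k^4)=o(\ell(k)^2)$, and its operator norm is thus $(1+o(1))\ell(k)$.

Choose any $S\subset S_0$ with $K-1$ elements. By \eqref{eq:yl}, and since $\delta_{t+1}^2=O(\log n/m)=o(\lambda_d)$,
\[
\rho^2\le(1+o(1))\ell(k)\le(1-\varepsilon/2+o(1))\lambda_d .
\]
This is smaller than $(1-5\delta_{4K})\lambda$ for large $m$, and Theorem~\ref{thm:suf} gives $\eglob\ge d$.
\end{proof}

\end{document}
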